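# Optimizing Efficiency and Max-Min Fairness without Smoothness: The Episode Cost of Fairness Is Additive

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ride-hailing platform that trains driver policies for both revenue and max-min fairness must learn from noisy episodes which drivers are worst off. Existing methods keep paying for this information throughout training. The convergence theorem of Sun et al. (KDD 2022) needs $O(\epsilon^{-8})$ episodes to reduce the Moreau envelope gradient to $\epsilon$. The best known general methods need $O(\epsilon^{-6})$ samples, or $O(\epsilon^{-5})$ if the samples are smooth.

We show that the cost of comparing drivers can be *added* to the cost of searching for a policy. Suppose that the expected incomes of $N$ agents are merely Lipschitz. With probability $1-\delta$, we find a policy that is stationary with Goldstein radius $r$, gradient tolerance $\epsilon$ and fairness tolerance $\tau\ge\epsilon r$, using
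$$\tilde O(Nr^{-1}\epsilon^{-3})+O(\tau^{-2}\log(N/\delta))$$
episodes, in any parameter dimension. The second term is the cost of a single policy evaluation, and we prove that it is necessary. For smooth policies, the first term drops to $\tilde O(N\epsilon^{-3})$. For the criterion of Sun et al., this gives $\tilde O(\epsilon^{-4})$ episodes under their assumptions, and the exact order $\Theta(\epsilon^{-4}\log(N/\delta))$ as $\epsilon\to0$ for smooth policies. The computation is polynomial for fixed $N$, but exponential in $N$.

## CCS CONCEPTS

• **Computing methodologies** → **Multi-agent reinforcement learning**; • **Theory of computation** → **Nonconvex optimization**.

## KEYWORDS

Max-Min Fairness; Episode Complexity; Nonsmooth Policy Optimization

## 1 INTRODUCTION

Ride-hailing platforms care about total revenue and about the income of their worst-off drivers. Sun et al. [1] combine these goals in one max-min objective over a Markov game. Their algorithm, JDRL, runs $K$ epochs. Each epoch uses $M$ episodes to identify the poorest agent and then takes a policy gradient step. For smooth objectives, their main result [1, Theorem 2] bounds the average squared Moreau envelope gradient by $O(K^{-1/2}+M^{-1/2})$. Accuracy $\epsilon$ therefore costs $KM=O(\epsilon^{-8})$ episodes.

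This guarantee has two limitations. First, smoothness can fail for the ReLU networks that JDRL uses. Second, estimating incomes is expensive. The Moreau criterion is sensitive to income differences of order $\epsilon^2$, so one comparison of the agents costs $\epsilon^{-4}$ episodes. Proximal methods [2, 3] in effect pay for $\epsilon^{-2}$ such comparisons, and variance-reduced methods [4, 5] pay for $\epsilon^{-1}$.

A natural remedy is to compare the agents roughly during training and precisely only at the end. However, the precise comparison may reveal a direction of improvement that the rough one missed. Training must then resume, and this can happen many times.

We resolve this difficulty by *guessing and bisection*. The learner tries all relevant outcomes of the precise comparisons before making any of them. The guesses share their episodes through importance weights, so the episode count grows only with the logarithm of their number. If some guess yields a large improvement, a rough evaluation confirms it. If none does, the correct guess also fails, and so its path passes through a stationary policy. Bisection finds that policy with evaluations whose costs form a geometric series.

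Our contributions are as follows.

- We remove the smoothness assumption and prove a dimension-free episode bound in which fairness costs one precise policy evaluation (Theorem 1). It also covers the average of the worst 10% of agents, which [1] implements but does not analyze.
- For smooth policies, we reduce the remaining cost to $\tilde O(N\epsilon^{-3})$ (Theorem 2). For the Moreau criterion, we lower the best known exponents from $6$ and $5$ to $4$ (Corollary 1).
- We prove a lower bound that matches the evaluation term in all its parameters (Theorem 3).

Sections 2 and 3 set up the problem, and Section 4 gives the algorithm and its guarantees. Section 5 gives the lower bound, Section 6 reviews earlier work, and Section 7 concludes. The proofs are in the appendices.

## 2 PRELIMINARIES

We consider a Markov game with $N$ agents, horizon $T$, finite action sets and unknown transitions. The joint policy $\boldsymbol\pi_\theta$ has parameter $\theta\in\mathbb R^d$. In an episode $\omega$, agent $i$ earns $u^i(\omega)\in[0,R_{max}]$. Its expected income under $\boldsymbol\pi_\theta$ is $J^i(\theta)$.

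The norm $\|\cdot\|$ is Euclidean, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. The *span* of $v\in\mathbb R^N$ is the seminorm $\operatorname{sp}(v)=\max_i v_i-\min_i v_i$. The truncation $[v]_b$ equals $v$ if $\|v\|\le b$, and $0$ otherwise. In formal statements, $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms.

**Definition 1 (Goldstein Subdifferential [6]).** *For a Lipschitz function $F$, the set $\partial_rF(\theta)$ is the convex hull of the Clarke subgradients of $F$ at points within distance $r$ of $\theta$.*

This set is compact and contains every gradient that exists in that ball.

**Definition 2 (Moreau Envelope).** *If $F+\frac l2\|\cdot\|^2$ is convex, let $F_{1/2l}(\theta)=\min_x\{F(x)+l\|x-\theta\|^2\}$.*

The minimizer $\hat x$ is unique, and $\nabla F_{1/2l}(\theta)=2l(\theta-\hat x)$ [7].

## 3 FORMULATION

The learning problem has the following elements.

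- **Losses**: Fix $\lambda\in[0,1)$ and let $R=(1-\lambda)R_{max}$. Let $f=(f_1,\dots,f_N)$, where
$$f_i(\theta)=-(1-\lambda)J^i(\theta)-\lambda\sum_jJ^j(\theta).$$
- **Objective**: Fix a nonempty closed convex subset $\mathcal Y$ of the probability simplex. We minimize
$$\Phi(\theta)=\psi(f(\theta)),\qquad \psi(c)=\max_{y\in\mathcal Y}\langle y,c\rangle .$$
The whole simplex gives Problem (1) of [1]. The constraints $y_i\le10/N$ give the average of the worst 10%. We start at $\theta_1$ and know a bound $\Delta\ge\Phi(\theta_1)-\inf\Phi$.
- **Gradient estimates**: A known measurable function $g_i(\theta;\omega)$, such as the REINFORCE estimator, estimates $\nabla f_i(\theta)$ from one episode.
- **Coverage**: Let $P_\theta(\omega)=\prod_{t,i}\pi^i_\theta(a^i_t|o^i_t)$, and define $P_\mu$ likewise for any policy $\mu$. We fix $\rho>0$ and $W\ge1$ such that each $\bar\theta$ has a known *behavior policy* $\mu$ with $P_\theta\le WP_\mu$ whenever $\|\theta-\bar\theta\|\le\rho$. For an episode drawn from $\mu$, write
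$$\tilde g_i(\theta;\omega)=\frac{P_\theta(\omega)}{P_\mu(\omega)}\,g_i(\theta;\omega).$$

Such $\rho$ and $W$ always exist, since the uniform policy gives $W\le A^{NT}$ when there are at most $A$ actions. Much better values are usually available. If $\log P_\theta(\omega)$ is $G$-Lipschitz in $\theta$, we can take $\mu=\boldsymbol\pi_{\bar\theta}$, $\rho=1/G$ and $W=e$. This case includes ReLU-softmax policies with bounded inputs and clipped weights.

Let $S(c,y)=\psi(c)-\langle y,c\rangle\ge0$ for $y\in\mathcal Y$.

**Definition 3 (Stationarity).** *A point $\theta$ is $(r,\epsilon,\tau)$-stationary if there are $y\in\mathcal Y$ and $z_i\in\partial_rf_i(\theta)$ with*
$$\Big\|\sum_iy_iz_i\Big\|\le\epsilon,\qquad S(f(\theta),y)\le\tau .$$

For max-min fairness, the second condition says that the agents weighted by $y$ are on average within $\tau$ of being worst off. For $N=1$, the definition is Goldstein stationarity. For $N>1$, it is a multiplier condition on the individual losses, which differs from Goldstein stationarity of $\Phi$ itself. For smooth losses it implies the criterion of [1], as Lemma 6 shows.

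Throughout Section 4, we take $0<\delta\le1/4$, $0<\epsilon\le\min\{\sqrt V,\Delta/\rho\}$ and $0<\tau\le\epsilon\rho$, with $V$ given in (4).

## 4 SOLUTION METHOD

Section 4.1 introduces two basic routines. Section 4.2 combines them into the training algorithm, and Section 4.3 states its guarantees.

### 4.1 Actor and Critic Routines

*4.1.1 Actor.* The routine $\mathrm{Move}(x,c)$ receives a parameter $x$ and a guess $c\in\mathbb R^N$ of $f(x)$. It returns a nearby parameter $x^+$ and an estimate $D$ of $f(x^+)-f(x)$. Its predicted *gain* is
$$\Gamma(c,D)=\psi(c)-\psi(c+D).$$
We give two implementations in Sections 4.2.2 and 4.2.3.

*4.1.2 Critic.* The routine $\mathrm{Evaluate}(x,a,\delta')$ runs $\boldsymbol\pi_x$ for $\lceil2R^2a^{-2}\ln(2N/\delta')\rceil$ fresh episodes. It returns $\hat c_i=-(1-\lambda)\hat J^i$, where $\hat J^i$ is the average income of agent $i$. We call it *accurate* if $\operatorname{sp}(\hat c-f(x))\le a$. The efficiency term is common to all agents and does not affect the span. By Hoeffding's inequality and a union bound, the routine is accurate with probability at least $1-\delta'$.

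### 4.2 Training Algorithm

*4.2.1 Algorithm Overview.* The algorithm has levels $j=0,\dots,H$, and a call at level $j$ travels a distance of at most $h_j=2^{j-H-1}\rho$. The depth $H$ will be chosen so that $\epsilon h_0\le\tau/2$. Let $j_0$ be the largest level with $\epsilon h_{j_0}\le\tau/2$. Then $\epsilon h_{j_0}>\tau/4$. Set
$$K=\Big\lceil\frac{16\Delta}{\epsilon\rho}\Big\rceil,\qquad \zeta=\frac{\epsilon}{160(H+1)},\qquad \Lambda=3N(H+1)+\ln\frac{18NK}{\delta}.\tag{1}$$
The accuracies $a_j$, for $j\ge j_0$, and the thresholds $\kappa_j$, for all $j$, are given by
$$\alpha_j=\frac\epsilon{20}\Big(\frac1{H+1}+2^{-(j-j_0)/2}\Big),\qquad a_j=\alpha_jh_j,\qquad \kappa_j=\frac\epsilon4+\sum_{\max\{j,j_0\}<t\le H}\alpha_t.\tag{2}$$
The guess sets are $\mathcal Q_j=\frac{a_j}4\{0,1,2,3\}^N$ for $j>j_0$, and $\mathcal Q_j=\{0\}$ otherwise. Ties are broken by fixed rules.

**Algorithm 1: $\mathrm{Explore}_j(x,c)$**

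```
1  if j = 0 then return Move(x, c);
2  foreach guess q ∈ Q_j do
3      (x', D')   ← Explore_{j-1}(x,  c + q);        // First child.
4      (x_q, D'') ← Explore_{j-1}(x', c + q + D');   // Second child.
5      D_q ← D' + D'';
6  return the pair (x_q, D_q) that maximizes Γ(c, D_q);
```

The *rate* of a level-$j$ call with input $(x,c)$ and output $(x^+,D)$ is $\Gamma(c,D)/h_j$. Its *position* is the binary string of first-child and second-child choices leading to it from the root. Its *address* is its position together with the guesses made along the way.

In each epoch, all calls at the same position use the same batch of episodes, and different positions use independent batches. There are at most $2^H4^{NH}$ addresses at level $0$, but only $2^H$ positions.

**Algorithm 2: Training by Guessing and Bisection**

```
1  foreach epoch k = 1, ..., K do
       // Guessing phase.
2      c ← Evaluate(θ_k, a_H, δ/(3K));
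3      Draw fresh batches from the behavior policy of θ_k;
4      (θ_{k+1}, D) ← Explore_H(θ_k, c);
5      if the rate of this root call is at most κ_H then
           // Bisection phase.
6          Make the root the current call;
7          foreach j = H, ..., 1 do
8              Let (x, c) be the input of the current call;  q ← 0;
9              if j > j_0 then
10                 ĉ ← Evaluate(x, a_{j-1}/8, 2^{j_0-j} δ/3);
11                 q ← arg min over q ∈ Q_j of sp(c + q - ĉ);
12             Go to the first child for q if its rate is at most
                 κ_{j-1}, and to the second child for q otherwise;
13         return the starting point of the current call;
```

The algorithm advances as long as the best guess makes progress (lines 2-5). Otherwise, it descends through the calls already computed (lines 7-12). Each step selects a nearly correct guess and keeps a half of the path on which progress is slow.

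*4.2.2 Updating Nonsmooth Policies.* Our first Move adds a second player to the online-to-nonconvex conversion of [8]. One player learns a direction in the unit ball $\mathbb B$, and the other learns weights on the agents. Set
$$\eta=\zeta/3,\qquad M=\lceil16\Lambda V/\eta^2\rceil,\qquad \beta=(NMV)^{-1/2},\qquad \nu=\eta h_0/(2\sqrt V).$$
A batch consists of independent episodes $\omega_m$, uniform numbers $\gamma_m\in[0,1]$ and uniform vectors $v_m\in\nu\mathbb B$, for $m=1,\dots,M$. Start from $x_1=x$, $s_1=0$ and $y_1\in\arg\max_{y\in\mathcal Y}\langle y,c\rangle$, and iterate
$$\begin{aligned}
w_m&=x_m+\gamma_mh_0s_m/M+v_m, & \hat g_{m,i}&=[\tilde g_i(w_m;\omega_m)]_{V/\eta},\\
p_{m,i}&=\langle\hat g_{m,i},s_m\rangle, & G_m&=\textstyle\sum_iy_{m,i}\hat g_{m,i},\\
s_{m+1}&=\Pi_{\mathbb B}(s_m-\beta G_m), & y_{m+1}&=\Pi_{\mathcal Y}\big(y_m+\beta(p_m+c/h_0)\big),\\
x_{m+1}&=x_m+h_0s_m/M.
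\end{aligned}\tag{3}$$
Return $x^+=x_{M+1}$ and $D=\frac{h_0}M\sum_mp_m$.

*4.2.3 Updating Smooth Policies.* In the second implementation, $\eta=\zeta/(4(H+1))$, and each call also receives estimates $\hat g_i$ of the gradients at its starting point.

- The root receives the average of $[\tilde g_i(\theta_k;\omega)]_{V/\eta}$ over a separate batch of $\lceil4\Lambda V/\eta^2\rceil$ episodes.
- A first child inherits the estimates of its parent.
- For a second child of a level-$j$ call, let $V_j=\bar l^2h_{j-1}^2$, with $\bar l$ from Assumption 3 below. If $V_j\le\eta^2$, the child inherits the parent's estimates. Otherwise, we add to them the average of $[\tilde g_i(x';\omega)-\tilde g_i(x;\omega)]_{V_j/\eta}$ over the batch at the parent's position. This batch has $\lceil4\Lambda V_j/\eta^2\rceil$ episodes.

Move chooses $s\in\mathbb B$ to minimize $\psi(c+D)$, where $D_i=h_0\langle\hat g_i,s\rangle$. It returns $(x+h_0s,D)$.

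### 4.3 Convergence Analysis

We keep the Lipschitz part of Assumption 1 in [1] and drop its smoothness part. We state Assumption 2 of [1] per episode, including the unbiasedness used in its analysis.

**Assumption 1.** Each $f_i$ is $L$-Lipschitz.

**Assumption 2.** For almost every $\theta$, if $\omega$ is drawn from $\boldsymbol\pi_\theta$, then $\mathbb Eg_i(\theta;\omega)=\nabla f_i(\theta)$ and $\mathbb E\|g_i(\theta;\omega)-\nabla f_i(\theta)\|^2\le\sigma^2$.

Set
$$V=W(\sigma^2+L^2)+R^2/\rho^2.\tag{4}$$
Transition probabilities cancel in likelihood ratios. Hence, for almost every $\theta$ in the ball covered by $\mu$,
$$\mathbb E_\mu\tilde g_i(\theta;\omega)=\nabla f_i(\theta),\qquad \mathbb E_\mu\|\tilde g_i(\theta;\omega)\|^2\le V.\tag{5}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<r\le\tau/\epsilon$. Run Algorithm 2 with $H=\lceil\log_2(\rho/r)\rceil$ and the Move of Section 4.2.2. With probability at least $1-\delta$, it returns an $(r,\epsilon,\tau)$-stationary point $\hat\theta$ with $\Phi(\hat\theta)\le\Phi(\theta_1)+\tau$. The number of episodes is always*
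$$O\left(\frac{\Lambda(H+1)^2V\Delta}{r\epsilon^3}+\frac{R^2\ln(N/\delta)}{\tau^2}\right).$$

The proof is in Appendix A. The first term is the cost of the search. Since $\Lambda=\tilde O(N)$, it is within a factor $\tilde O(N)$ of the optimal stochastic gradient complexity $V\Delta r^{-1}\epsilon^{-3}$ for a single Lipschitz objective [8]. It does not depend on $\tau$. The second term is the cost of evaluating one policy to accuracy $\tau$. It does not depend on $\Delta$, $L$, $\sigma$ or $W$.

The search is cheaper when the estimates themselves are smooth.

**Assumption 3.** Assumption 2 holds at every $\theta$. Moreover, $\mathbb E_\mu\|\tilde g_i(\theta;\omega)-\tilde g_i(\theta';\omega)\|^2\le\bar l^2\|\theta-\theta'\|^2$ for all $\theta,\theta'$ in the ball covered by $\mu$.

This holds for REINFORCE under the usual conditions $\|\nabla\log P_\theta\|\le G$ and $\|\nabla^2\log P_\theta\|\le G'$ [9]. With $\rho=1/G$, differentiating $\tilde g_i$ gives $\bar l=e(1-\lambda+\lambda N)R_{max}(G^2+G')$.

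**Theorem 2.** *Let Assumptions 1-3 hold. Run Algorithm 2 with the Move of Section 4.2.3 and the smallest $H\ge0$ for which $h_0\le\min\{\zeta/\bar l,\tau/(2\epsilon)\}$. With probability at least $1-\delta$, it returns a $(0,\epsilon,\tau)$-stationary point $\hat\theta$ with $\Phi(\hat\theta)\le\Phi(\theta_1)+\tau$. The number of episodes is always*
$$O\left(\frac{\Lambda(H+1)^4(V+\bar l^2\rho^2)\Delta}{\rho\epsilon^3}+\frac{R^2\ln(N/\delta)}{\tau^2}\right),$$
*where $H=O(\log(2+\bar l\rho/\epsilon+\epsilon\rho/\tau))$.*

The proof is in Appendix B. We now return to the criterion of [1].

**Corollary 1.** *Let Assumptions 1 and 2 hold, let each $f_i$ be $l$-smooth, and let $\epsilon\le l\rho$. With probability at least $1-\delta$, Algorithm 2 finds $\hat\theta$ with $\|\nabla\Phi_{1/2l}(\hat\theta)\|\le6\epsilon$ using*
$$\tilde O\Big(\frac{NlV\Delta}{\epsilon^4}\Big)+O\Big(\frac{l^2R^2\ln(N/\delta)}{\epsilon^4}\Big)$$
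*episodes. Under Assumption 3, the first term improves to $\tilde O\big(N(V+\bar l^2\rho^2)\Delta\rho^{-1}\epsilon^{-3}\big)$.*

The proof is in Appendix C.

These bounds count interactions with the environment. Each episode is re-weighted at $O(4^{N(H-j_0)})=O((2\epsilon\rho/\tau)^{2N})$ parameter vectors. The results therefore identify the statistical cost of fairness, but they do not give a practical method for hundreds of drivers.

## 5 LOWER BOUND

The evaluation term cannot be reduced, even with exact gradients and unlimited computation.

**Theorem 3.** *Let $\mathcal Y$ be the whole simplex, $N\ge4$, $0<\delta\le1/4$, $\epsilon>0$ and $0<\tau\le R/1152$. Put $l=\epsilon^2/\tau$. There is a family of Markov games with $d=1$ and $l$-smooth losses that satisfies Assumptions 1-3 with $L=4\epsilon$, $\sigma=0$, $\bar l=l$, $W=2$, $\Delta=64\tau$ and any $\rho$, and has the following property.*

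*Suppose that an algorithm uses at most $n$ episodes and, in every game of the family, returns a $(\tau/\epsilon,\epsilon,\tau)$-stationary point with probability at least $1-\delta$. Then*
$$n=\Omega\big(R^2\tau^{-2}\ln(N/\delta)\big).$$
*The same holds if it must instead return a point with $\|\nabla\Phi_{1/2l}\|\le\epsilon$.*

The proof is in Appendix D. A smaller radius only strengthens the stationarity requirement, so the bound applies to both Theorems 1 and 2.

Fix $N\ge4$, $\delta$, and positive problem constants with $W\ge2$ and $\bar l\ge l$. By Corollary 1 and Theorem 3, the optimal exponent for the Moreau criterion is $4$. Under Assumption 3, the optimal number of episodes for all sufficiently small $\epsilon$ is, up to absolute constants,
$$\frac{(1-\lambda)^2R_{max}^2\,l^2\ln(N/\delta)}{\epsilon^4}.$$

## 6 RELATED WORK

The analysis in [1] builds on the Moreau envelope arguments of [7, 10]. Stronger rates are known from stochastic minimax optimization [2, 3] and from variance-reduced prox-linear methods [4, 5]. The latter use a prox-linear stationarity measure, which is comparable to the Moreau gradient [11]. Table 1 compares the rates. The earlier methods have the advantage of polynomial computation in $N$.

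**Table 1: Samples needed for the Moreau criterion, with $N$ and the other problem constants fixed.**

| Method | Smoothness required | Samples |
|---|---|---|
| JDRL [1] | expected losses | $O(\epsilon^{-8})$ |
| Proximal minimax methods [2, 3] | expected losses | $\tilde O(\epsilon^{-6})$ |
| Variance-reduced prox-linear [4, 5] | samples | $O(\epsilon^{-5})$ |
| **This paper** | expected losses | $\tilde\Theta(\epsilon^{-4})$ |
| **This paper** | samples | $\Theta(\epsilon^{-4})$ |

For general nonconvex-concave problems, [12, 13] prove $\Omega(\epsilon^{-6})$ lower bounds for zero-respecting methods. The bound in [13] holds even when each sample is evaluated at arbitrarily many points. These results do not apply here, because our inner problem is linear in a fixed number of weights.

For nonsmooth problems, [8] obtains the optimal oracle rate for one Lipschitz objective, and [14] extends it to an additive regularizer. Goldstein-type multiplier conditions, close in spirit to Definition 3, appear in [15] for constrained problems with exact function values. Nonsmooth compositions and minimax problems are studied under other Goldstein-type criteria in [16, 17]. We know of no earlier dimension-free bound in which the cost of noisy function values is that of a single evaluation.

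Several of our tools are known. Update (3) combines [8] with composite online gradient descent [18]. Section 4.2.3 is a nested form of recursive variance reduction [19, 20]. Importance-weighted reuse of episodes is analyzed for a single objective in [9, 21], where [21] covers the parameter space. We instead cover the space of loss vectors, as is done for approximate Pareto sets [22]. The lower bound uses the second-moment method for mixtures [23]. The new ingredient is the multiscale guessing and bisection of Algorithms 1 and 2.

## 7 CONCLUSIONS

We have shown that training for efficiency and max-min fairness needs only one precise evaluation's worth of income data, on top of the cost of a policy search. This holds without smoothness and in any parameter dimension. For smooth losses, it improves the guarantee of [1] from $\epsilon^{-8}$ to the optimal exponent $4$.

Two questions remain open. We have not shown that the search terms, including their factor $N$, are necessary when episodes can be reused. We also do not know whether the same episode bounds are attainable in time polynomial in $N$.

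## A PROOF OF THEOREM 1

We first analyze Algorithm 2 when its subroutines succeed (Lemmas 1 and 2). We then count the evaluation episodes (Lemma 3) and analyze Move (Lemmas 4 and 5).

**Lemma 1.** *For all $c,c',D,D'\in\mathbb R^N$ and $y\in\mathcal Y$:*

*(a) $\Gamma(c,D+D')=\Gamma(c,D)+\Gamma(c+D,D')$.*

*(b) $|\Gamma(c,D)-\Gamma(c',D')|\le\operatorname{sp}(c-c')+\|D-D'\|_\infty$.*

*(c) $|S(c,y)-S(c',y)|\le\operatorname{sp}(c-c')$.*

*Proof.* Part (a) telescopes. For any $v,w\in\mathbb R^N$, both $\psi(v+w)-\psi(v)$ and $\langle y,w\rangle$ lie in $[\min_iw_i,\max_iw_i]$. Taking $w=c'-c$ gives (c), and gives (b) when $D=D'$. Taking $w=D'-D$ completes (b). □

Both versions of Move satisfy $\|x^+-x\|\le h_0$. By induction, a level-$j$ call travels at most $h_j$, and it starts within $h_H-h_j$ of $\theta_k$.

**Definition 4 (Sound Move).** *A Move with input $(x,c)$ and output $(x^+,D)$ is sound if*
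$$\|f(x^+)-f(x)-D\|_\infty\le\zeta h_0,\tag{6}$$
*and there are $y\in\mathcal Y$ and $z_i\in\partial_rf_i(x)$ with*
$$S(c,y)+h_0\Big\|\sum_iy_iz_i\Big\|\le\Gamma(c,D)+\zeta h_0.\tag{7}$$

Soundness does not require the guess $c$ to be correct.

**Lemma 2.** *If all Moves are sound and all evaluations are accurate, Algorithm 2 returns an $(r,\epsilon,\tau)$-stationary point $\hat\theta$ with $\Phi(\hat\theta)\le\Phi(\theta_1)+\tau$.*

*Proof.* From (1) and (2),
$$8\zeta\le\alpha_j\le\epsilon/10\quad(j\ge j_0),\qquad a_j\le2a_{j-1}\quad(j>j_0),\qquad \epsilon/4\le\kappa_j\le\epsilon/2 .$$
By (6) and induction, every level-$j$ call satisfies
$$\|f(x^+)-f(x)-D\|_\infty\le\zeta h_j.\tag{8}$$
Say that a call at level $j\ge j_0$ is *valid* if $\operatorname{sp}(c-f(x))\le a_j$. If a valid call has rate above $\epsilon/4$, then Lemma 1(b) and (8) give
$$\Phi(x)-\Phi(x^+)=\Gamma\big(f(x),f(x^+)-f(x)\big)>\Big(\frac\epsilon4-\alpha_j-\zeta\Big)h_j\ge\frac{\epsilon h_j}8.\tag{9}$$

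*Bisection starts.* Every root call is valid. By (9), an epoch that does not enter bisection decreases $\Phi$ by more than $\epsilon\rho/16$. This cannot happen $K$ times. So bisection starts in some epoch $k\le K$, and $\Phi(\theta_k)\le\Phi(\theta_1)$.

*The current call at level $j$ has rate at most $\kappa_j$.* This holds at the root. Suppose it holds for a call at level $j\ge1$ with output $D$, and let $q$ be the selected guess. By Lemma 1(a), the gains of the two children for $q$ sum to $\Gamma(c+q,D_q)$. By Lemma 1(b) and line 6 of Algorithm 1,
$$\Gamma(c+q,D_q)\le\Gamma(c,D_q)+\operatorname{sp}(q)\le\kappa_jh_j+\operatorname{sp}(q)\le2\kappa_{j-1}h_{j-1}.$$
The last step uses $\operatorname{sp}(q)\le a_j$ for $j>j_0$, and $q=0$ otherwise. Hence if the first child has rate above $\kappa_{j-1}$, the second has rate at most $\kappa_{j-1}$.

*The current call is valid down to level $j_0$.* Suppose it is valid at level $j>j_0$. After subtracting its smallest coordinate, $f(x)-c$ lies in $[0,a_j]^N$. So some $q^*\in\mathcal Q_j$ has
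$$\operatorname{sp}(c+q^*-f(x))\le a_j/4\le a_{j-1}/2.$$
The selected $q$ minimizes $\operatorname{sp}(c+q-\hat c)$, and $\operatorname{sp}(\hat c-f(x))\le a_{j-1}/8$. Therefore
$$\operatorname{sp}(c+q-f(x))\le a_{j-1}/2+2a_{j-1}/8=3a_{j-1}/4,$$
and the first child is valid. By (8), the span error of the second child is larger by at most $2\zeta h_{j-1}\le a_{j-1}/4$, so it is valid too.

We enter the second child only if the first has rate above $\epsilon/4$. By (9), the value of $\Phi$ at the current starting point therefore never increases down to level $j_0$.

*The last $j_0$ steps.* Let $(x^0,c^0)$ be the current input at level $j_0$, and let $(\hat\theta,c)$ be the current input at level $0$. All guesses in between are zero. Thus $c=c^0+D$, where $D$ sums the outputs of the skipped first children. There is at most one such child per level, and each has positive gain. By (8) and Lemma 1(a),
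$$\|f(\hat\theta)-f(x^0)-D\|_\infty\le\zeta h_{j_0},\qquad\Gamma(c^0,D)\ge0.$$
Since $a_{j_0}+2\zeta h_{j_0}\le\epsilon h_{j_0}/8\le\tau/16$, we get $\operatorname{sp}(c-f(\hat\theta))\le\tau/16$. Lemma 1(b) also gives $\Phi(\hat\theta)\le\Phi(x^0)+\tau/16\le\Phi(\theta_1)+\tau$.

Finally, the Move at $\hat\theta$ has rate at most $\epsilon/2$. So (7) provides $y$ and $z_i\in\partial_rf_i(\hat\theta)$ with
$$S(c,y)+h_0\Big\|\sum_iy_iz_i\Big\|\le\epsilon h_0\le\tau/2 .$$
Both terms on the left are nonnegative. Hence $\|\sum_iy_iz_i\|\le\epsilon$, and Lemma 1(c) gives $S(f(\hat\theta),y)\le\tau/2+\tau/16\le\tau$. □

**Lemma 3.** *All evaluations are accurate with probability at least $1-2\delta/3$. Together they use*
$$O\big(K\Lambda(H+1)^2V\epsilon^{-2}+R^2\tau^{-2}\ln(N/\delta)\big)$$
*episodes.*

*Proof.* The failure probabilities in line 2 sum to at most $\delta/3$. So do those in line 10, since bisection runs at most once.

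We have $a_H\ge\epsilon\rho/(40(H+1))$, $R^2/\rho^2\le V$ and $\epsilon^2\le V$. So each execution of line 2 uses $O(\Lambda(H+1)^2V/\epsilon^2)$ episodes.

In line 10, write $j=j_0+1+t$ with $t\ge0$. Then
$$a_{j-1}/8\ge2^{t/2}\epsilon h_{j_0}/160\ge2^{t/2}\tau/640.$$
These evaluations therefore use at most
$$H+O\Big(\frac{R^2}{\tau^2}\sum_{t\ge0}2^{-t}\ln\frac{12\cdot2^tN}{\delta}\Big)=H+O\Big(\frac{R^2\ln(N/\delta)}{\tau^2}\Big)$$
episodes. □

We next use the Bernstein form of [24, Theorem 3.4]. Suppose that martingale differences in a Hilbert space have norms at most $b$, and their conditional second moments sum to at most $v$. Then their sum has norm at least $t$ with probability at most $2\exp(-t^2/(2v+2bt/3))$. Below, $\mathbb E_m$ denotes expectation given the past before step $m$.

**Lemma 4.** *Let $U,\eta>0$.*

*(a) If $\mathbb E\|X\|^2\le U$, then $\|\mathbb E[X]_{U/\eta}-\mathbb EX\|\le\eta$.*

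*(b) Let $X_1,\dots,X_M$ be adapted, with $\|X_m\|\le U/\eta$ and $\mathbb E_m\|X_m\|^2\le U$. If $M\ge4\Lambda U/\eta^2$, then $\|\frac1M\sum_m(X_m-\mathbb E_mX_m)\|\le\eta$ with probability at least $1-2e^{-\Lambda}$.*

*Proof.* For (a), use $\|X\|\mathbf 1\{\|X\|>U/\eta\}\le\eta\|X\|^2/U$. For (b), take $b=2U/\eta$, $v=MU$ and $t=M\eta$. The exponent is then $0.3M\eta^2/U\ge\Lambda$. □

**Lemma 5.** *Let $h_0\le r/2$, and fix an input $(x,c)$ with $\|x-\theta_k\|\le h_H-h_0$. The Move of Section 4.2.2 is sound with probability at least $1-6Ne^{-\Lambda}$ over its batch.*

*Proof.* Since $\nu\le h_0$, each $w_m$ is within $r$ of $x$ and within $\rho$ of $\theta_k$. Given the past, $w_m$ has a density, so (5) applies to it almost surely. Put $\bar g_{m,i}=\mathbb E_m\nabla f_i(w_m)$. Then $\bar g_{m,i}\in\partial_rf_i(x)$, and Lemma 4(a) gives $\|\mathbb E_m\hat g_{m,i}-\bar g_{m,i}\|\le\eta$.

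Apply Lemma 4(b) with $U=V$ to the $2N+1$ sequences $p_{m,i}$, $G_m$ and $\eta\|\hat g_{m,i}\|^2/V$. Its hypotheses hold for the first and third kinds because they are bounded in absolute value by $\|\hat g_{m,i}\|$. They hold for $G_m$ by convexity. Since $s_m$ and $y_m$ are determined by the past, with probability at least $1-6Ne^{-\Lambda}$ we have, for all $i$,
$$\Big|\frac1M\sum_m\big(p_{m,i}-\langle\bar g_{m,i},s_m\rangle\big)\Big|\le2\eta,\tag{10}$$
$$\Big\|\frac1M\sum_m\Big(G_m-\sum_iy_{m,i}\bar g_{m,i}\Big)\Big\|\le2\eta,\tag{11}$$
$$\sum_m\|\hat g_{m,i}\|^2\le2MV.\tag{12}$$

*Proof of (6).* Let $f_i^\nu(x)=\mathbb Ef_i(x+v)$, with $v$ uniform in $\nu\mathbb B$. This function is continuously differentiable, with gradient $\mathbb E\nabla f_i(x+v)$. Also $|f_i^\nu-f_i|\le L\nu\le\eta h_0/2$. Integrating over $\gamma_m$ gives
$$f_i^\nu(x_{m+1})-f_i^\nu(x_m)=\frac{h_0}M\langle\bar g_{m,i},s_m\rangle.$$
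Summing and using (10), we get $|f_i(x^+)-f_i(x)-D_i|\le3\eta h_0=\zeta h_0$.

*Proof of (7).* Write $\xi_m=(s_m,y_m)$ and $\ell_m=(G_m,-p_m)$. For $\xi=(s,y)\in\mathbb B\times\mathcal Y$, let $\phi(\xi)=S(c,y)/h_0$. This function is affine and nonnegative, and $\phi(\xi_1)=0$. By (3), $\xi_{m+1}$ minimizes
$$\langle\ell_m,\xi\rangle+\phi(\xi)+\|\xi-\xi_m\|^2/(2\beta)$$
over $\mathbb B\times\mathcal Y$. Strong convexity and Young's inequality give, for every such $\xi$,
$$\langle\ell_m,\xi_m-\xi\rangle+\phi(\xi_{m+1})-\phi(\xi)\le\frac{\|\xi_m-\xi\|^2-\|\xi_{m+1}-\xi\|^2}{2\beta}+\frac\beta2\|\ell_m\|^2.$$

Sum over $m$. On the left, $\langle\ell_m,\xi_m\rangle=0$ and $\sum_m\phi(\xi_{m+1})\ge\sum_m\phi(\xi_m)$. On the right, $\|\xi_1-\xi\|^2\le3$, and (12) gives
$$\sum_m\|\ell_m\|^2\le2\sum_{m,i}\|\hat g_{m,i}\|^2\le4NMV.$$
Let $\bar y$ and $\bar G$ be the averages of $y_m$ and $G_m$ over $m\le M$. Since $\Lambda\ge N$, dividing by $M$ yields
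$$-\langle\bar G,s\rangle+\frac{\langle y,c+D\rangle-\psi(c)+S(c,\bar y)}{h_0}\le\frac72\sqrt{\frac{NV}M}\le\eta.$$
Maximizing over $(s,y)$ gives
$$S(c,\bar y)+h_0\|\bar G\|\le\Gamma(c,D)+\eta h_0.$$

Set $z_i=\sum_my_{m,i}\bar g_{m,i}/(M\bar y_i)$ if $\bar y_i>0$, and $z_i=\bar g_{1,i}$ otherwise. By convexity, $z_i\in\partial_rf_i(x)$. By (11), $\|\sum_i\bar y_iz_i-\bar G\|\le2\eta$. This proves (7). □

We can now prove Theorem 1. Condition on the history up to line 3 of an epoch, and fix an address with position $b$. Induction on the recursion shows two facts.

1. The output of this call depends only on its input and on batches at positions that begin with $b$.
2. Its input depends on none of those batches. Indeed, the input is computed from the parent's input, the fixed guess and, for a second child, the output of its sibling.

So the input of each Move with a fixed address is independent of its batch, and Lemma 5 applies. By a union bound and (1), some Move is unsound with probability at most
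$$K\cdot2^H4^{NH}\cdot6Ne^{-\Lambda}\le\delta/3.\tag{13}$$
Lemmas 2 and 3 now give correctness with probability at least $1-\delta$.

The batches contain at most $K2^HM$ episodes. Since $K\le17\Delta/(\epsilon\rho)$ and $2^H\le2\rho/r$, this is $O(\Lambda(H+1)^2V\Delta/(r\epsilon^3))$. As $r\le\rho$, this bound also absorbs the first term of Lemma 3. Theorem 1 follows. □

## B PROOF OF THEOREM 2

By Assumption 3 and Jensen's inequality, each $\nabla f_i$ is $\bar l$-Lipschitz on the covered ball. We first bound the errors of the gradient estimates, and then verify Definition 4 with $r=0$.

*Gradient errors.* Fix an address at level $j\ge1$ with position $b$, and fix a guess $q$. The two facts at the end of Appendix A still hold. The input of a second child now also uses the batch at its parent's position, but that position does not begin with the child's position. The output of the first child uses only the input $(x,c,\hat g)$ and batches at positions strictly extending $b$. Hence the pair $(x,x')$ is independent of the batch at $b$.

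Since $\|x'-x\|\le h_{j-1}$, the difference $\tilde g_i(x';\omega)-\tilde g_i(x;\omega)$ has second moment at most $V_j$. By Lemma 4, its truncated average is within $2\eta$ of $\nabla f_i(x')-\nabla f_i(x)$, except with probability $2e^{-\Lambda}$. If $V_j\le\eta^2$, the omitted difference has norm at most $\eta$. Lemma 4 also bounds the error at the root by $2\eta$, with the same failure probability.

Each epoch has at most $1+(2^H-1)4^{NH}\le2^H4^{NH}$ such estimates per agent. By (13), all of them succeed with probability at least $1-\delta/3$. The estimate held by any call accumulates at most $H+1$ errors, so
$$\|\hat g_i-\nabla f_i(x)\|\le2(H+1)\eta=\zeta/2.\tag{14}$$

*Soundness.* By (14) and $h_0\le\zeta/\bar l$,
$$|f_i(x^+)-f_i(x)-D_i|\le\zeta h_0/2+\bar lh_0^2/2\le\zeta h_0,$$
which is (6). By the minimax theorem,
$$\Gamma(c,D)=\psi(c)-\min_{s\in\mathbb B}\max_{y\in\mathcal Y}\sum_iy_i\big(c_i+h_0\langle\hat g_i,s\rangle\big)=\min_{y\in\mathcal Y}\Big\{S(c,y)+h_0\Big\|\sum_iy_i\hat g_i\Big\|\Big\}.$$
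With (14), this gives (7) for $z_i=\nabla f_i(x)$. Lemmas 2 and 3 prove correctness.

*Episodes.* We have $\sum_{j=1}^H2^{H-j}V_j\le\bar l^2\rho^2/8$, and a batch is drawn at level $j$ only if $V_j>\eta^2$. The batches of one epoch thus contain at most
$$\frac{5\Lambda}{\eta^2}\Big(V+\sum_{j=1}^H2^{H-j}V_j\Big)=O\Big(\frac{\Lambda(H+1)^4(V+\bar l^2\rho^2)}{\epsilon^2}\Big)$$
episodes. Multiplying by $K$ and adding the bound of Lemma 3 proves Theorem 2. □

## C PROOF OF COROLLARY 1

**Lemma 6.** *If each $f_i$ is $l$-smooth and $\theta$ is $(r,\epsilon,\tau)$-stationary, then*
$$\|\nabla\Phi_{1/2l}(\theta)\|\le2(\epsilon+lr)+2\sqrt{l\tau}.$$

*Proof.* The function $\Phi+\frac l2\|\cdot\|^2$ is a maximum of convex functions, so Definition 2 applies. Let $\hat x$ be its minimizer and $t=\|\hat x-\theta\|$. For the weights $y$ of Definition 3, smoothness gives $\|\sum_iy_i\nabla f_i(\theta)\|\le\epsilon+lr$. Hence
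$$\Phi(\hat x)\ge\langle y,f(\hat x)\rangle\ge\Phi(\theta)-\tau-(\epsilon+lr)t-\tfrac l2t^2.$$
The function $\Phi+l\|\cdot-\theta\|^2$ is $l$-strongly convex, so $\Phi(\hat x)+\frac{3l}2t^2\le\Phi(\theta)$. Together these give $lt^2\le\tau+(\epsilon+lr)t$, and so $lt\le\epsilon+lr+\sqrt{l\tau}$. The gradient has norm $2lt$. □

Take $\tau=\epsilon^2/l$. Applying Lemma 6 to Theorem 1 with $r=\epsilon/l$, or to Theorem 2 with $r=0$, proves Corollary 1. □

## D PROOF OF THEOREM 3

*The games.* Let $N'=\lfloor N/2\rfloor$, $\beta=96\tau/R\le1/12$ and $w=8\tau/\epsilon$. There is one time slot. Agents 1 and 2 independently choose actions $a^1,a^2\in\{0,1\}$ with
$$\pi^1_\theta(1)=\tfrac12+\beta\sin(\theta/w),\qquad\pi^2_\theta(1)=\tfrac12+\beta\cos(\theta/w).$$
The other agents have a single action. Put $A_1=a^1$, and $A_i=a^2$ for $2\le i\le N'$.

The environment draws independent coins $Z_1,\dots,Z_{N'}\in\{0,1\}$, independently of the actions. For $i\le N'$, the incomes are
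$$u^i=\tfrac{R_{max}}3(A_i+Z_i),\qquad u^{N'+i}=\tfrac{R_{max}}3(3-A_i).$$
If $N$ is odd, the remaining agent earns $R_{max}$.

In game 1, the coin $Z_1$ has mean $\frac12-3\beta$ and the others are fair. For $2\le k\le N'$, game $k$ differs from game 1 only in that $Z_k$ has mean $\frac12-6\beta$.

*The constants.* The total income does not depend on the actions. So in every game,
$$f_1'(\theta)=-4\epsilon\cos(\theta/w),\qquad f_i'(\theta)=4\epsilon\sin(\theta/w)\quad(2\le i\le N'),$$
and all agents satisfy $|f_i'|\le4\epsilon$ and $|f_i''|\le4\epsilon/w=l/2$. The derivatives are the same in all games, so we can take $g_i=f_i'$ and $\sigma=0$.

With the uniform behavior policy, the likelihood ratio is at most $(7/6)^2<2$. Its derivative in $\theta$ is at most $14\beta/(3w)\le7/(18w)$ in absolute value. Thus $\tilde g_i$ is Lipschitz with constant $(\frac{49}{36}+\frac7{18})\frac l2\le l$, which gives Assumption 3.

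In game $k$, the expected income of agent $k$ is below every other by at least $\beta R_{max}/3$, at every $\theta$. Therefore
$$\Phi=f_k,\qquad f_k-f_i\ge\beta R/3=32\tau\quad(i\ne k).$$
The range of $\Phi$ has length $64\tau$.

*Stationary points distinguish the games.* Let $\theta$ be $(\tau/\epsilon,\epsilon,\tau)$-stationary in game $k$. The condition on $S$ forces $y_k\ge31/32$, so $|z_k-\sum_iy_iz_i|\le\epsilon/4$. Also $|z_k-f_k'(\theta)|\le(l/2)(\tau/\epsilon)=\epsilon/2$. Hence $|f_k'(\theta)|\le7\epsilon/4$.

This means $|\cos(\theta/w)|\le7/16$ in game 1, and $|\sin(\theta/w)|\le7/16$ in the other games. No $\theta$ satisfies both.

If instead $|\nabla\Phi_{1/2l}(\theta)|\le\epsilon$, then the minimizer $\hat x$ of Definition 2 has $|f_k'(\hat x)|\le\epsilon$ and $|\hat x-\theta|\le\tau/(2\epsilon)$. So $\theta$ is again $(\tau/\epsilon,\epsilon,\tau)$-stationary, and it suffices to treat that case.

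*The testing bound.* Let $Q_k$ be the joint law, in game $k$, of the coins of $n$ episodes and the random seed of the algorithm. We include in the seed the randomness used to draw actions. The output $\hat\theta$ is then the same function of these variables in all games.

Let $\bar Q$ be the average of $Q_2,\dots,Q_{N'}$, and let $E=\{|\sin(\hat\theta/w)|\le7/16\}$. Success in all games implies $Q_1(E)\le\delta$ and $\bar Q(E)\ge1-\delta$.

Under $Q_1$, the ratios $dQ_k/dQ_1$ for $k\ge2$ are independent. Each has mean $1$ and second moment $(1+144\beta^2)^n$. The Cauchy-Schwarz inequality gives
$$(1-\delta)^2\le\bar Q(E)^2\le Q_1(E)\,\mathbb E_{Q_1}\Big(\frac{d\bar Q}{dQ_1}\Big)^2\le\delta\Big(1+\frac{e^{144\beta^2n}-1}{N'-1}\Big).$$
Since $(1-\delta)^2-\delta\ge1/4$ and $N'-1\ge N/5$, we conclude that
$$n\ge\frac{\ln\big(1+N/(20\delta)\big)}{144\beta^2}=\Omega\Big(\frac{R^2\ln(N/\delta)}{\tau^2}\Big).$$
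Theorem 3 follows. □
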